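\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}

\title{\LARGE \bf
Synthesis of Interval Observer-Based Controllers for Lipschitz Discrete-Time Systems with Hidden Sensor Delays and Modes
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Output feedback is studied for globally Lipschitz discrete-time systems whose sensors switch arbitrarily among finitely many hidden modes. Bounded integer delays without time stamps are the main example. Suppose that the system is exponentially stabilizable, and that it has an exponentially convergent interval observer when the modes are revealed, both at rate $\lambda<1$. It is shown that a bank of copies of this observer achieves exponential input-to-state stability with the modes hidden, at any rate in $(\lambda,1)$. No dwell time, distinguishability of the modes, or bound on the disturbances is used. For the class of all time-varying nonlinearities with given Jacobian bounds, the two conditions are also necessary, so hiding the modes changes neither the stabilizability of the class nor its best decay rate. The controller is discontinuous, and its size and gain are large. Examples give the exact delay margin of a class of pendulum models and show that the finiteness and observer hypotheses cannot be dropped.
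\end{abstract}

\section{Introduction}
An interval observer (IO) encloses the state of an uncertain system between two bounds whose distance is input-to-state stable (ISS) with respect to the disturbances. IOs are available for linear systems \cite{IODT,DinhTran} and for nonlinear discrete-time systems (NDTs) with bounded Jacobians \cite{Tahir}. Tahir and A\c{c}{\i}kme\c{s}e \cite{Tahir} leave two subjects for future work: the use of IOs in feedback, and NDTs with delays. Sufficient conditions for IO-based stabilization can be found in \cite{Efimov,Khaj}, and IOs for delay systems in \cite{MNB,Briat}.

The two subjects meet when measurements arrive late and carry no time stamp. The controller then receives a number without knowing which past output it represents. The same difficulty arises when the sign of a measurement, or the identity of the sensor that produced it, is lost. In each case the output map is drawn at every step from a finite list, and the \emph{label} of the active map is hidden. A convergent IO may then fail to exist in open loop, even for a scalar linear plant (\S\ref{s:limits}).

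Several special cases have been studied. Predictors compensate long known delays in Lipschitz systems and tolerate small errors in the delay \cite{KK}. For an unknown delay, linear time-invariant controllers have a finite margin whenever the plant has a nonzero unstable pole \cite{MM}, and in discrete time the margin can be zero \cite{Gaudette}. Time-varying controllers handle an arbitrarily large constant delay in a linear plant \cite{MD}, and clock offsets in linear plants are treated in \cite{Wakaiki,Okano}. Switching control searches among hypotheses that remain constant \cite{FuBarmish,Morse,Shakouri}, and reconstructing a switching signal requires the modes to be distinguishable \cite{Babaali}. Closest in spirit to the present work is \cite{Kjellqvist}. It reduces minimax control to a finite-dimensional dynamic program when a noise-free measurement leaves finitely many candidate states, and it gives a controller for an integrator whose magnitude is measured. Sensor noise is left open there.

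In this paper, it is shown that the labels are unnecessary for every Lipschitz NDT that is exponentially stabilizable and has an exponentially convergent IO when they are known. The plant need not be observable, and the labels are never identified.

The obstacle is that there are $M^N$ sequences of $M$ labels over $N$ steps, which is too many to test while an unstable plant diverges. The main step is to show that $\exp(O(\sqrt N\ln N))$ copies of the IO suffice to keep one valid enclosure. The copies are given different fictitious noise bounds. For one of these bounds, almost every wrong label is either harmless or visibly wrong. The controller then steers toward the origin the region that most copies support. Either the state contracts, or a fixed fraction of the copies is refuted. This voting rule is adapted from the halving algorithm of learning theory \cite{Littlestone}. The rescaling that removes the need for disturbance bounds combines a norm estimator \cite{SW} with the zooming idea of quantized control \cite{LN}.

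The contributions are the following:
\begin{enumerate}[i.]
\item Under the hypotheses above, exponential ISS is achieved with hidden labels and an arbitrarily small loss in decay rate (Theorem \ref{t:main}).
\item Consequently, such a plant with a single output map can be stabilized from the unordered magnitudes of its outputs. Also, every exponentially stabilizable Lipschitz NDT can be stabilized from state measurements with an unknown time-varying integer delay of any known bound (Corollaries \ref{c:sign} and \ref{c:state}).
\item For the class of all time-varying nonlinearities with given Jacobian bounds, the hypotheses are necessary and sufficient. Time stamps therefore have no effect on its stabilizability or its best decay rate (Theorem \ref{t:class}).
\end{enumerate}
These are existence results. The construction is explicit, but its constants are far too large for direct implementation.

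The system, the objectives, and two lemmas are given in \S\ref{s:prelim}. The bank of IOs is introduced in \S\ref{s:bank} and the controller in \S\ref{s:synth}. \S\ref{s:delay} treats delays and bounded Jacobians, and \S\ref{s:ex} contains the examples.

\subsection{Notation}
Inequalities between vectors or matrices, and $|\cdot|$, are entrywise. The vector of ones is ${\bf 1}$. The norm $\|\cdot\|$ is the maximum norm, and $(\phi,\psi)$ is the stacked vector, so $\|(\phi,\psi)\|=\max\{\|\phi\|,\|\psi\|\}$. The width of an interval $[\underline x,\overline x]$ is $\|\overline x-\underline x\|$. For a sequence $\phi$ and integers $a\le k$,
\[
\|\phi\|_\lambda^{a,k}=\max_{a\le t<k}\lambda^{k-t}\|\phi[t]\|,
\]
which is zero when $k=a$.

\section{Preliminaries}\label{s:prelim}
\subsection{System Description}
The plant has state $x\in\mathbb R^n$, input $u\in\mathbb R^q$, and output $y\in\mathbb R^m$:
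\begin{subequations}\label{e:sys}
\begin{align}
x[k+1]&=f_k(x[k],u[k])+w[k],\label{e:state}\\
y[k]&=g_{\sigma[k]}(x[k])+v[k].
\end{align}
\end{subequations}
The disturbance $w$, the noise $v$, and the labels $\sigma[k]\in\{1,\dots,M\}$ are arbitrary sequences. The maps $f_k$ and $g_s$ are known.

\begin{assumption}\label{a:lip}
There exists $\ell\ge1$ such that, for all $k$ and $s$, $f_k(0,0)=0$, $g_s(0)=0$, and
\begin{align*}
\|f_k(x,u)-f_k(x',u')\|&\le \ell\|x-x'\|+\ell\|u-u'\|,\\
\|g_s(x)-g_s(x')\|&\le \ell\|x-x'\|
\end{align*}
for all $x,x',u,u'$.
\end{assumption}

\subsection{Observer and Control Objectives}
A \emph{controller} is a deterministic rule that computes $u[k]$ from $y[0],\dots,y[k]$. A \emph{labeled controller} may also use the entire sequence $\sigma$. Either one \emph{stabilizes \eqref{e:sys} at rate} $\mu\in(0,1)$ if there is a gain $\gamma$ such that
\begin{multline}\label{e:iss}
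\|(x[k],u[k])\|\le\gamma\max\Big\{\mu^k\|x[0]\|,\\
\max_{0\le t\le k}\mu^{k-t}\|(w[t],v[t])\|\Big\}
\end{multline}
for all $x[0]$, $w$, $v$, $\sigma$, and $k$.

The next two assumptions are the usual ingredients of an observer-based design. They involve constants $c\ge1$ and $\lambda\in(0,1)$.

\begin{assumption}\label{a:stab}
For every time $a\ge0$ and every $\xi\in\mathbb R^n$, there is an input for which the solution of \eqref{e:state} with $x[a]=\xi$ and $w=0$ satisfies $\|(x[k],u[k])\|\le c\lambda^{k-a}\|\xi\|$ for all $k\ge a$.
\end{assumption}

\begin{assumption}\label{a:io}
There is a \emph{labeled IO}. Given a starting time $a$, a tolerance $\epsilon>0$, and data $u[t],y[t],\sigma[t]$ for $a\le t<k$, it returns bounds $\underline x[k]\le\overline x[k]$ with two properties:
\begin{enumerate}
\item {\bf Enclosure.} $\underline x[k]\le x[k]\le\overline x[k]$ for every solution of \eqref{e:sys} that produces these data and satisfies
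\begin{align}\label{e:small}
\|x[a]\|\le\epsilon,\qquad \|(w[t],v[t])\|\le\epsilon\lambda^{t-a}
\end{align}
for $a\le t<k$.
\item {\bf Convergence.} $\|\overline x[k]-\underline x[k]\|\le c\epsilon\lambda^{k-a}$.\footnote{If this is guaranteed only for data produced by a solution satisfying \eqref{e:small}, any interval that is too wide can be replaced by a point.}
\end{enumerate}
\end{assumption}

Using common constants loses no generality, because both assumptions survive an increase of $c$ or $\lambda$. To pass to $\lambda'>\lambda$ in Assumption \ref{a:io}, use the tolerance $\epsilon(\lambda'/\lambda)^{k-a}$ at time $k$.

As an illustration, let $f_k=Ax+p(x)+Bu$ and $g_s=C_sx$, with $\underline D\le\partial p/\partial x\le\overline D$. Consider the injection feedback of \cite{Tahir} with label-dependent gains:
\[
\hat x^+=A\hat x+p\big(\hat x+K_\sigma(y-C_\sigma\hat x)\big)+L_\sigma(y-C_\sigma\hat x)+Bu.
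\]
Its error is multiplied at each step by $A-L_\sigma C_\sigma+D(I-K_\sigma C_\sigma)$ for some $\underline D\le D\le\overline D$. Suppose the absolute values of all these matrices are bounded by one matrix with spectral radius below $\lambda$. Then, with $\hat x[a]=0$ and $c$ large, $\hat x[k]\pm\frac c2\epsilon\lambda^{k-a}{\bf 1}$ is a labeled IO.

\begin{problem}\label{p:main}
Given Assumptions \ref{a:lip}--\ref{a:io} and $\mu\in(\lambda,1)$, find a controller without access to $\sigma$ that stabilizes \eqref{e:sys} at rate $\mu$.
\end{problem}

\subsection{Useful Detectability Lemmas}
Throughout the paper, $b=2\ell c\ge2$. The first lemma shows that the size of the state can be estimated without the labels.

\begin{lemma}\label{l:norm}
Under Assumptions \ref{a:lip} and \ref{a:io}, every solution of \eqref{e:sys} satisfies
\[
\|x[k]\|\le b\max\big\{\lambda^k\|x[0]\|,\ \|(u,y,w,v)\|_\lambda^{0,k}\big\}.
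\]
\end{lemma}
\begin{proof}
The sequence $x$ also solves \eqref{e:sys} with zero input, zero output, and the same labels. The disturbance is then $w+f_t(x,u)-f_t(x,0)$, and the noise is $v-y$. At time $t$, both have norm at most $2\ell\|(u,y,w,v)[t]\|$. Choose any
\[
\epsilon>\max\big\{\|x[0]\|,\ 2\ell\lambda^{-k}\|(u,y,w,v)\|_\lambda^{0,k}\big\},
\]
and run the labeled IO from time $0$ on these zero data. Its interval at time $k$ contains both $x[k]$ and the zero solution. Hence $\|x[k]\|\le c\epsilon\lambda^k$, and the claim follows by letting $\epsilon$ decrease to its lower bound.
\end{proof}

The second lemma obtains Assumption \ref{a:io} from the standard notion of exponential detectability \cite{SW,ART}. For two solutions $x,x'$ of \eqref{e:state} with the same input, and a label sequence $\sigma$, write
\[
e=x-x',\qquad \Delta=\big(w-w',\ g_\sigma(x)-g_\sigma(x')\big).
\]

\begin{lemma}\label{l:det}
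Suppose that, for all such pairs, all $\sigma$, and all $a\le k$,
\begin{align}\label{e:det}
\|e[k]\|\le c_0\max\big\{\lambda^{k-a}\|e[a]\|,\ \|\Delta\|_\lambda^{a,k}\big\}.
\end{align}
Then Assumption \ref{a:io} holds with $c=2c_0$. Moreover, under Assumption \ref{a:lip}, \eqref{e:det} holds for every $\lambda\in(0,1)$, with some $c_0$, if there are $H$ and $c_1$ such that all pairs defined on $[k-H,k]$ satisfy
\begin{align}\label{e:fin}
\|e[k]\|\le c_1\max_{k-H\le t<k}\|\Delta[t]\|.
\end{align}
\end{lemma}
\begin{proof}
Two solutions that produce the same data and satisfy \eqref{e:small} have $\|e[a]\|\le2\epsilon$ and $\|\Delta[t]\|\le2\epsilon\lambda^{t-a}$. By \eqref{e:det}, the set of their states at time $k$ has diameter at most $2c_0\epsilon\lambda^{k-a}$. Return the smallest interval containing this set, or any point if the set is empty.

For the second claim, \eqref{e:fin} gives \eqref{e:det} with the constant $c_1\lambda^{-H}$ when $k\ge a+H$. Assumption \ref{a:lip} gives it with the constant $(H+1)(\ell/\lambda)^H$ when $k<a+H$.
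\end{proof}

\section{Proposed Bank of Interval Observers}\label{s:bank}
Let $T$ and $J$ be positive integers, and let $N=TJ^2$. Time is divided into \emph{epochs} of $N$ steps. Consider the epoch that starts at time $a$. Fix a scale $\epsilon>0$, and write
\[
\theta[k]=\epsilon\lambda^{k-a}.
\]

A \emph{member} of the bank is specified by two items. The first is a \emph{level} $j\in\{0,\dots,J-1\}$. The second is a list of at most $MTJ$ \emph{corrections}. A correction is a pair $(k,s)$ of a time in the epoch and a label, and the times on a list are distinct.

The member runs the labeled IO from time $a$ with tolerance $b^j\epsilon$. It uses the actual inputs and outputs, but it supplies its own labels $s[k]$. If $(k,s)$ is on its list, then $s[k]=s$. Otherwise,
\begin{align}\label{e:greedy}
s[k]\in\arg\min_{s}\|y[k]-g_s(\hat x[k])\|,
\end{align}
where $\hat x[k]$ is the midpoint of its current interval and ties go to the smallest label.

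The bank consists of all such members, so its size is at most
\begin{align}\label{e:size}
\mathcal B=J(MN+1)^{MTJ}.
\end{align}
For fixed $T$ and $M$, $\ln\mathcal B=O(J\ln J)$, whereas $N$ grows like $J^2$. Every interval in the bank has width at most $cb^J\theta[k]$.

\begin{lemma}\label{l:bank}
Let Assumptions \ref{a:lip} and \ref{a:io} hold. Consider a solution of \eqref{e:sys}, with any input and any labels, that satisfies \eqref{e:small} for $a\le t<a+N$. Then there is a member whose interval contains $x[k]$ for all $a\le k\le a+N$.
\end{lemma}
\begin{proof}
Define the mismatch of the label $s$ at time $k$ by
\[
\rho_k(s)=\|y[k]-g_s(x[k])\|/\theta[k].
\]
The true label has $\rho_k(\sigma[k])\le1$. Call the time $k$ \emph{critical for level $j$} if
\[
b^j<\rho_k(s)\le b^{j+1}\quad\text{for some label } s.
\]
These ranges are disjoint for different levels, and there are $M$ labels. So each time is critical for at most $M$ levels. By averaging over the $J$ levels, some level $j$ has at most $MN/J=MTJ$ critical times in the epoch.

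Take the member of level $j$ whose corrections are $(k,\sigma[k])$ at these times. It is shown by induction that its labels satisfy
\begin{align}\label{e:ind}
\rho_k(s[k])\le b^j .
\end{align}

Suppose that \eqref{e:ind} holds at all times in $[a,k)$. On these times, $x$ produces the observed outputs under the labels $s[t]$ with the noise $y[t]-g_{s[t]}(x[t])$. This noise has norm at most $b^j\theta[t]$. The enclosure property therefore places $x[k]$ in the member's interval, and
\[
\|x[k]-\hat x[k]\|\le \tfrac12cb^j\theta[k].
\]

If $k$ is critical, then $s[k]=\sigma[k]$, and \eqref{e:ind} holds. Otherwise, \eqref{e:greedy} and Assumption \ref{a:lip} give
\begin{align*}
\rho_k(s[k])\theta[k]
&\le\|y[k]-g_{\sigma[k]}(\hat x[k])\|+\ell\|x[k]-\hat x[k]\|\\
&\le\|v[k]\|+2\ell\|x[k]-\hat x[k]\|\\
&\le(1+\ell cb^j)\theta[k]\le b^{j+1}\theta[k].
\end{align*}
Since $k$ is not critical, no mismatch lies in $(b^j,b^{j+1}]$. Hence \eqref{e:ind} holds at time $k$. This completes the induction, and the enclosure follows at every time up to $a+N$.
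\end{proof}

The member found in Lemma \ref{l:bank} is called \emph{valid}. It may use wrong labels at most times, but they fit the data within its tolerance. Which member is valid depends on the whole epoch and is unknown to the controller.

\section{Controller Synthesis}\label{s:synth}
In this section, Problem \ref{p:main} is solved. First choose integers $T$ and $\kappa$, in this order, such that
\begin{align}\label{e:Tk}
2b^2\lambda^T<\mu^T,\qquad \kappa\ge(T+2)(\ell/\lambda)^T .
\end{align}
Set $R=\kappa cb^J$ and $F=\kappa^n\ln\mathcal B$. Then choose $J$ so large that
\begin{align}\label{e:J}
R\,(b^2/\lambda)^{TF}\,(2b^2\lambda^T)^{J^2}\le\mu^{N}.
\end{align}
This is possible because $\mu^N=(\mu^T)^{J^2}$ and the logarithms of the first two factors are $O(J\ln J)$.

The controller maintains the scalar $\eta[k]=b\|(u,y)\|_\lambda^{0,k}$ through
\[
\eta[k+1]=\lambda\max\{\eta[k],\,b\|(u[k],y[k])\|\},\qquad\eta[0]=0.
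\]
At the start $a\in\{0,N,2N,\dots\}$ of an epoch, it sets $\epsilon=\eta[a]$. Within the epoch, it uses the radius
\[
r[k]=\max\{\eta[k],R\theta[k]\},\qquad a\le k\le a+N.
\]
If $\epsilon=0$, the input is zero throughout the epoch. Otherwise, the bank is started with all members \emph{active}, and the epoch is divided into $J^2$ \emph{blocks} of $T$ steps. A block that starts at time $k_0$, with $r_0=r[k_0]$, proceeds as follows:
\begin{enumerate}
\item Deactivate every member whose interval at time $k_0$ misses the cube $\{\|x\|\le r_0\}$.
\item Divide this cube into $\kappa^n$ closed cubes of side $2r_0/\kappa$. Select a cube $Q$ that meets the intervals of the largest number of active members. Call these members its \emph{supporters}.
\item For $T$ steps, apply the input that Assumption \ref{a:stab} assigns to the time $k_0$ and the center $\xi$ of $Q$.
\item If $r[k_0+T]>2b^2\lambda^Tr_0$, declare that the block has \emph{failed}, and deactivate the supporters.
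\end{enumerate}
Ties are broken by any fixed rule. Only the time, $\eta[a]$, and the samples of the current epoch need to be stored.

\begin{theorem}\label{t:main}
Let Assumptions \ref{a:lip}--\ref{a:io} hold, and let $\mu\in(\lambda,1)$. The controller above uses neither the labels nor any bound on $x[0]$, $w$, or $v$, and it has the following properties:
\begin{enumerate}[i.]
\item It stabilizes \eqref{e:sys} at rate $\mu$, with a gain that depends only on $n,M,\ell,c,\lambda$, and $\mu$.
\item If $\|x[0]\|\le\delta_0$ and $\|(w[k],v[k])\|\le\delta$ for all $k$, then
\[
\overline x[k]=-\underline x[k]=\max\{\eta[k],\,b\lambda^k\delta_0,\,b\delta\}{\bf 1}
\]
encloses the closed-loop state. The width of this interval is at most a constant times $\max\{\mu^k\delta_0,\delta\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Crude bounds that hold in every epoch are derived first. Next, an epoch with small disturbances is shown to have few failed blocks, so that $\eta$ contracts. The two estimates are then combined.

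For $\alpha\in\{\lambda,\mu\}$, define
\[
\nu_\alpha[k]=b\max\big\{\alpha^k\|x[0]\|,\ \|(w,v)\|_\alpha^{0,k}\big\}.
\]
Then $\nu_\lambda\le\nu_\mu$, and
\begin{align}\label{e:nu}
\nu_\alpha[k+1]=\alpha\max\{\nu_\alpha[k],\,b\|(w[k],v[k])\|\}.
\end{align}

\paragraph{Bounds in an Arbitrary Epoch}
By Lemma \ref{l:norm},
\begin{align}\label{e:xb}
\|x[k]\|\le\max\{\eta[k],\nu_\lambda[k]\}.
\end{align}
Within an epoch, $r[a]=R\eta[a]$ and
\begin{align}\label{e:rrec}
r[k+1]=\lambda\max\{r[k],\,b\|(u[k],y[k])\|\}.
\end{align}
In particular, $r[k+1]\ge\lambda r[k]$. Since $\|\xi\|\le r_0$ in step 3,
\begin{align}\label{e:ub}
\|u[k]\|\le c\lambda^{k-k_0}r_0\le c\,r[k].
\end{align}
The outer inequality also holds when $\epsilon=0$. From \eqref{e:nu} and \eqref{e:xb},
\begin{align*}
\lambda b\|y[k]\|&\le\lambda b\ell\|x[k]\|+\lambda b\|v[k]\|\\
&\le(b\ell+1)\max\{r[k],\nu_\lambda[k+1]\}.
\end{align*}
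Both $bc$ and $b\ell+1$ are at most $b^2$, so
\begin{align}\label{e:step}
r[k+1]\le b^2\max\{r[k],\nu_\lambda[k+1]\}.
\end{align}
Iterating \eqref{e:step} and using \eqref{e:nu} gives, for $a\le k\le a+N$,
\begin{align}\label{e:crude}
r[k]\le\Gamma\max\{\eta[a],\nu_\lambda[k]\},\qquad\Gamma=Rb^{2N}\lambda^{-N}.
\end{align}

\paragraph{Survival of a Valid Member}
Call the epoch \emph{quiet} if $\nu_\lambda[a+N]<\lambda^N\eta[a]$. In a quiet epoch $\epsilon>0$, and \eqref{e:nu} gives $\nu_\lambda[k]\le\theta[k]$ for $a\le k\le a+N$. It also gives $\|(w[k],v[k])\|\le\theta[k]$ for $a\le k<a+N$. By \eqref{e:xb}, $\|x[a]\|\le\epsilon$ and $\|x[k]\|\le r[k]$.

Thus Lemma \ref{l:bank} applies to the closed-loop solution and provides a valid member. Step 1 never deactivates it, because $x[k_0]$ belongs both to its interval and to the cube.

Suppose that the valid member is a supporter in some block. Its width is at most $cb^J\theta[k_0]\le r_0/\kappa$, so $\|x[k_0]-\xi\|\le2r_0/\kappa$. During the block, $\|(w,v)\|\le\theta[k_0]\le r_0/\kappa$. Let $x^\circ$ be the undisturbed solution that starts from $\xi$ at time $k_0$ with the same input. By Assumption \ref{a:lip} and \eqref{e:Tk},
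\[
\|x[k_0+t]-x^\circ[k_0+t]\|\le(t+2)\ell^tr_0/\kappa\le\lambda^Tr_0
\]
for $0\le t\le T$. Assumption \ref{a:stab} now yields, for $0\le t<T$,
\[
\|(u,y)[k_0+t]\|\le(\ell c+\ell+1)\lambda^tr_0\le2b\lambda^tr_0 .
\]
By \eqref{e:rrec}, $r[k_0+T]\le2b^2\lambda^Tr_0$. So the block does not fail, and step 4 does not deactivate the valid member either.

\paragraph{Contraction in a Quiet Epoch}
After step 1, every active interval meets one of the $\kappa^n$ cubes. The supporters therefore form at least a fraction $\kappa^{-n}$ of the active members. If $F'$ blocks fail, the survival of the valid member implies
\[
1\le\mathcal B(1-\kappa^{-n})^{F'}\le\mathcal B\exp(-F'/\kappa^n).
\]
Hence $F'\le F$.

A block that does not fail multiplies $r$ by at most $2b^2\lambda^T$. In a quiet epoch $\nu_\lambda[k+1]\le r[k]$, so by \eqref{e:step} a failed block multiplies $r$ by at most
\[
b^{2T}\le(b^2/\lambda)^T\,2b^2\lambda^T .
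\]
Since $r[a]=R\eta[a]$, it follows from \eqref{e:J} that
\begin{align}\label{e:contract}
\eta[a+N]\le r[a+N]\le\mu^N\eta[a].
\end{align}

\paragraph{Input-to-State Stability}
If the epoch is not quiet, then $\eta[a]\le\lambda^{-N}\nu_\lambda[a+N]$. In that case \eqref{e:crude} gives $\eta[a+N]\le\Gamma\lambda^{-N}\nu_\lambda[a+N]$. Together with \eqref{e:contract}, every epoch satisfies
\[
\eta[a+N]\le\max\{\mu^N\eta[a],\ \Gamma\lambda^{-N}\nu_\mu[a+N]\}.
\]
Since $\eta[0]=0$ and $\mu^N\nu_\mu[a]\le\nu_\mu[a+N]$, induction gives $\eta[a]\le\Gamma\lambda^{-N}\nu_\mu[a]$ at the start of every epoch. For $a\le k<a+N$, one has $\nu_\mu[a]\le\lambda^{-N}\nu_\mu[k]$. Therefore, by \eqref{e:crude},
\begin{align}\label{e:final}
\eta[k]\le r[k]\le\Gamma^2\lambda^{-2N}\nu_\mu[k].
\end{align}
With \eqref{e:xb} and \eqref{e:ub}, this proves \eqref{e:iss} for $\gamma=bc\,\Gamma^2\lambda^{-2N}$. The second assertion follows from \eqref{e:xb} and \eqref{e:final}.
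\end{proof}

The size of the bank is what makes the proof work. If all $M^N$ label sequences were enumerated, the bound on the number of failures would be $\kappa^nN\ln M$, which exceeds the number of blocks when $M\ge2$. With \eqref{e:size}, the fraction of failed blocks tends to zero as $J$ grows.

\section{Synthesis for Systems with Delays and Bounded Jacobians}\label{s:delay}
\subsection{Measurements without Signs or Order}
When the labels only rearrange the outputs, an ordinary IO is all that Assumption \ref{a:io} requires.

\begin{corollary}\label{c:sign}
Let \eqref{e:sys} have a single output map $g$ and satisfy Assumptions \ref{a:lip}--\ref{a:io}. For every $\mu\in(\lambda,1)$, it is stabilized at rate $\mu$ by a controller that receives only the numbers $|y_1[k]|,\dots,|y_m[k]|$, sorted by size.
\end{corollary}
\begin{proof}
Let $P_s$ range over the $2^mm!$ signed permutation matrices, and set $g_s=P_sg$. These matrices preserve the norm. So a labeled IO is obtained by undoing $P_{\sigma[k]}$ and applying the given IO. The received vector equals $g_{\sigma[k]}(x[k])+P_{\sigma[k]}v[k]$ for some $\sigma[k]$. Theorem \ref{t:main} applies, because \eqref{e:iss} holds for every label sequence.
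\end{proof}

\subsection{Delays without Time Stamps}
Consider \eqref{e:state} with the outputs
\begin{align}\label{e:delay}
y_i[k]=\big(Cx[k-\tau_i[k]]\big)_i+v_i[k],\quad \tau_i[k]\in\{0,\dots,d\}.
\end{align}
Only the bound $d$ is known. The delays may differ between sensors and may change arbitrarily, so samples can be repeated, reordered, or lost.

With the stacked state $(x[k],\dots,x[k-d])$, this system has the form \eqref{e:sys} with linear output maps. The label is the vector of delays, and a labeled controller is one that has time stamps. Assumptions \ref{a:lip} and \ref{a:stab} pass to the stacked system, with $c$ replaced by $c\lambda^{-d}$.

In the form \eqref{e:sys}, a disturbance may also enter the lower $d$ blocks of the stack. It never reaches $x$, and it changes each lower block by a sum of at most $d$ of its last $d$ values. Its effect on $y$ is thus that of additional noise. Consequently, \eqref{e:iss}, \eqref{e:det}, and \eqref{e:fin} hold for the stacked system, with larger gains, whenever they hold with only the first block disturbed.

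\begin{corollary}\label{c:state}
Let \eqref{e:state} satisfy Assumptions \ref{a:lip} and \ref{a:stab}, and let
\[
y[k]=x[k-\tau[k]]+v[k],\qquad\tau[k]\in\{0,\dots,d\}.
\]
For every $d$ and every $\mu\in(\lambda,1)$, there is a controller without time stamps that stabilizes the system at rate $\mu$.
\end{corollary}
\begin{proof}
Take the common delay as the label. For $0\le i\le d$, the state $x[k-i]$ follows from the state measured in $y[k-i-1]$ by at most $d+1$ steps of \eqref{e:state}. By Assumption \ref{a:lip}, \eqref{e:fin} holds with $H=2d+1$. Now apply Lemma \ref{l:det} and Theorem \ref{t:main}.
\end{proof}

\subsection{A Necessary and Sufficient Condition}
Synthesis methods such as that of \cite{Tahir} describe the nonlinearity only through bounds on its Jacobian. For this description, the hypotheses of Theorem \ref{t:main} turn out to be necessary. Consider
\begin{subequations}\label{e:class}
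\begin{align}
x[k+1]&=Ax[k]+p(k,x[k])+Bu[k]+w[k],\\
y[k]&=C_{\sigma[k]}x[k]+v[k].\label{e:classy}
\end{align}
\end{subequations}
Fix $\underline D\le\overline D$. Let $\mathcal P$ be the set of all $p$ that are differentiable in $x$ and satisfy $p(k,0)=0$ and $\underline D\le\frac{\partial p}{\partial x}(k,x)\le\overline D$ for all $k$ and $x$. As before, the controller knows $p$.

\begin{theorem}\label{t:class}
The following statements are equivalent:
\begin{enumerate}[i.]
\item For every $p\in\mathcal P$, a labeled controller stabilizes \eqref{e:class} at some rate.
\item Assumptions \ref{a:stab} and \ref{a:io} hold for all $p\in\mathcal P$, with common constants.
\item For every $p\in\mathcal P$, a controller without labels stabilizes \eqref{e:class} at some rate.
\end{enumerate}
If one rate $\lambda$ is achieved for all $p$ in i, then every rate $\mu\in(\lambda,1)$ is achieved for all $p$ in iii, with a gain independent of $p$. The same conclusions hold when \eqref{e:classy} is replaced by \eqref{e:delay}.
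\end{theorem}
\begin{proof}
Assumption \ref{a:lip} holds on $\mathcal P$ with a common $\ell$. So ii implies iii by Theorem \ref{t:main}, and iii clearly implies i. It remains to derive ii from i, keeping track of the rate.

Call a pair $(c,\lambda)$ \emph{good} if Assumption \ref{a:stab} and \eqref{e:det}, with $c_0=c$, hold for all $p\in\mathcal P$. Let $\lambda_1,\lambda_2,\dots\in(0,1)$, and suppose that $(i,\lambda_i)$ is not good for any $i\ge1$. A single plant that contradicts i is built from these violations.

\paragraph{Finite Witnesses}
Each violation is witnessed on a finite window of time, in one of two ways.

In the first case, Assumption \ref{a:stab} fails for some $p$, $a$, and $\xi$. The inputs obeying the required bound form a compact set in the product topology, and the bound on each state is a closed condition. So there is a finite window starting at $a$ on which no input meets all the bounds. Record the maps $p(t,\cdot)$ on this window.

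In the second case, \eqref{e:det} fails for a pair of solutions on a window $[a,k]$. By the mean-value theorem, applied row by row,
\[
e[t+1]=(A+D[t])e[t]+w[t]-w'[t]
\]
with $\underline D\le D[t]\le\overline D$. Record the linear maps $x\mapsto D[t]x$ and the labels on this window.

Place the recorded windows one after another, starting at time $1$, and make arbitrary admissible choices for whatever is unspecified. This gives some $p^*\in\mathcal P$ and a label sequence $\sigma^*$.

\paragraph{Contradiction}
Suppose that a labeled controller stabilizes $p^*$ with gain $\gamma$ at a rate $\lambda$, where $\lambda\le\lambda_i$ for all large $i$. Fix such an $i$ with $i\ge\gamma$, and let $a$ now denote the start of the $i$th window. Use the labels $\sigma^*$.

By \eqref{e:iss}, the loop stays at rest when $x[0]$, $w$, and $v$ are zero. Hence the controller answers zero outputs with zero inputs. Starting from rest, the disturbance $w[a-1]$ can place $x[a]$ at any point.

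In the first case, place $x[a]$ at $\xi$ and apply no other disturbance. By \eqref{e:iss}, the closed-loop input achieves $\|(x[t],u[t])\|\le\gamma\lambda^{t-a}\|\xi\|$. This contradicts the choice of the window.

In the second case, place $x[a]$ at $e[a]$. For $a\le t<k$, apply the disturbance $w[t]-w'[t]$ and the noise $-C_{\sigma^*[t]}e[t]$, and set both to zero afterwards. The output, and hence the input, remains zero before time $k$. So the state equals $e$ on the window. Then \eqref{e:iss} gives \eqref{e:det} with the constants $(\gamma,\lambda)$, which again contradicts the choice of the window.

\paragraph{Conclusion}
Take $\lambda_i=i/(i+1)$. The contradiction shows that statement i forces some pair to be good, and Lemma \ref{l:det} then gives ii. If one rate $\lambda$ is achieved for all $p$, take $\lambda_i=\lambda$ instead. Then $(c,\lambda)$ is good for some $c$, and Theorem \ref{t:main} gives every rate $\mu>\lambda$ with a common gain.

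Finally, stacking turns \eqref{e:delay} into a class of the form \eqref{e:class}, whose Jacobian bounds are $\underline D$ and $\overline D$ padded with zeros.
\end{proof}

Thus IO-based control is not conservative for these classes, in either feasibility or decay rate. If every plant in the class can be stabilized by any method, even with all time stamps known in advance, then the controller of \S\ref{s:synth} stabilizes it with none.

\section{Examples}\label{s:ex}
\subsection{Pendulum with Unknown Output Delay}
Consider the forward-Euler model with step $h>0$,
\begin{align*}
x_1[k+1]&=x_1[k]+hx_2[k]+w_1[k],\\
x_2[k+1]&=x_2[k]+h\psi(k,x_1[k])+hu[k]+w_2[k],\\
y[k]&=x_1[k-\tau[k]]+v[k],
\end{align*}
where $\tau[k]\in\{0,\dots,d\}$, $\psi(k,0)=0$, and $|\partial\psi/\partial x_1|\le1$. The class includes the hanging and the inverted pendulum, $\psi=\mp\sin x_1$. Let $\varphi=\arctan h$. Every plant in this class can be stabilized without time stamps if and only if
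\begin{align}\label{e:pend}
(d+1)\varphi<\pi .
\end{align}

Assume \eqref{e:pend}. Assumption \ref{a:stab} holds because $u$ can cancel $\psi$, which leaves a controllable linear system. Without disturbances, the difference of two solutions obeys
\[
e_1^+=e_1+he_2,\qquad e_2^+=e_2+h\vartheta e_1,\qquad|\vartheta[k]|\le1 .
\]
Start from $e[0]=(0,1)$, and put $\zeta=e_2/e_1$. Then $e_1[1]>0$ and $\zeta[1]=\cot\varphi$. Suppose that $e_1[k]>0$, $\zeta[k]\ge\cot k\varphi$, and $(k+1)\varphi<\pi$. Then
\[
\frac{e_1[k+1]}{e_1[k]}=1+h\zeta[k]\ge\frac{\sin(k+1)\varphi}{\cos\varphi\,\sin k\varphi}>0 .
\]
The map $\zeta\mapsto(\zeta-h)/(1+h\zeta)$ is increasing where $1+h\zeta>0$, so
\[
\zeta[k+1]\ge\frac{\zeta[k]-h}{1+h\zeta[k]}\ge\cot(k+1)\varphi .
\]
By induction, $e_1[k]>0$ for $1\le k\le d+1$. By compactness, this is uniform in $\vartheta$. Hence two values of $e_1$ that are between $1$ and $d+1$ steps apart bound the earlier $e$, up to a multiple of the disturbances in between.

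If a received sample was taken at time $t$, the sample received at time $t+d+1$ was taken between $1$ and $d+1$ steps later. Applying this to the sample received at time $k-d-2$ gives \eqref{e:fin} with $H=2d+2$. So Theorem \ref{t:main} applies.

If \eqref{e:pend} fails, choose $\omega\in(0,1]$ with $\arctan(h\omega)=\pi/(d+1)$, and take $\psi=-\omega^2x_1$. The free motion
\[
x_1[k]=(1+h^2\omega^2)^{k/2}\sin\frac{k\pi}{d+1}
\]
is unbounded, and it gives $y=0$ when $\tau[k]=k\bmod(d+1)$. A stabilizing controller would answer with $u=0$, so none exists, even with time stamps.

For the step $h=0.065$ s used in \cite{Tahir}, the margin of the class is exactly $d=47$. This corresponds to an arbitrarily varying delay of up to $3.055$ s. For comparison, linear time-invariant control of the linearized continuous-time inverted pendulum has a margin of at most $2$ s, even for constant delays \cite{MM}.

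\subsection{Limits of the Result}\label{s:limits}
\paragraph{The IO Hypothesis Cannot Be Dropped}
For an individual plant, stabilizability with labels is not enough. Let $\mathrm{sat}_z$ denote the projection onto $[-|z|,|z|]$, and define
\begin{align*}
g(x)&=\mathrm{sat}_{x_1}(2x_2),\\
z&=2\min\{|u-g(x)|,\,|x_1|\},\\
f(x,u)&=\big(z,\ \mathrm{sat}_z(8|x_2|-6x_1)\big).
\end{align*}
Let $y=\sigma g(x)+v$ with $\sigma=\pm1$. Assumptions \ref{a:lip} and \ref{a:stab} hold. The labeled controller $u=\sigma y$ gives $\|x[k+1]\|\le2|v[k]|+\|w[k]\|$, so it stabilizes the plant at every rate.

Now take any controller without labels, and let $u[k]$ be its response to the outputs $y[k]=2^k$. Put $I_k=[\frac12,1]$ if $u[k]\le0$, and $I_k=[-1,-\frac12]$ otherwise. The map $t\mapsto4|t|-3$ sends each $I_k$ onto $[-1,1]$. By compactness, it has an orbit with $t_k\in I_k$ for all $k$.

For $x[k]=2^k(1,t_k)$, one has $g(x[k])=2^k\,\mathrm{sign}\,t_k$ and $z=2^{k+1}$. So this unbounded sequence is a closed-loop solution, with $w=v=0$ and $\sigma[k]=\mathrm{sign}\,t_k$.

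\paragraph{Finiteness Cannot Be Dropped}
Let $x^+=8x+u$ and $y=\sigma x$, with $\sigma$ ranging over the continuum $[1,2]$. With labels, $u=-8y/\sigma$ is deadbeat and \eqref{e:fin} holds with $H=1$.

Without labels, suppose that the states consistent with the past include an interval of length $l$. Let $\bar y$ be its endpoint farthest from zero, so $|\bar y|\ge l/2$. Every point of the interval within $l/4$ of $\bar y$ can produce the output $\bar y$. After this output, the consistent states include an interval of length $2l$, whatever the input. Repeating the argument rules out \eqref{e:iss}.

\paragraph{Nonlinear Feedback Is Needed}
Let $x^+=-2x+u$ and $y[k]=x[k-\tau[k]]$, with $\tau[k]\in\{0,1\}$. Corollary \ref{c:state} provides a stabilizing controller.

With $u=0$, the solution $(-2)^k$ under $\tau=0$ and the solution $(-2)^{k+1}$ under $\tau=1$ have the same output. So no IO converges in open loop.

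No linear controller stabilizes this plant either, even a time-varying one. To see this, write
\[
y[t]=(1-\tau[t])x[t]+\tau[t]x[t-1].
\]
Under a linear controller, $x[k]$ is affine in each $\tau[t]$ separately. A bound for all $\tau[t]\in\{0,1\}$ would therefore extend to all $\tau[t]\in[0,1]$. However, for $\tau=2/3$, the motion $(-2)^k$ gives zero output and is a closed-loop solution.

\section{Conclusions}
Theorem \ref{t:main} turns an exponentially stabilizing input and a labeled IO into an output feedback that needs no labels, for globally Lipschitz NDTs with finitely many sensor modes. Lemma \ref{l:bank} makes this possible by covering all label sequences with subexponentially many observers. Theorem \ref{t:class} shows that, for time-varying classes described by Jacobian bounds, the hypotheses are exact and time stamps do not affect the best decay rate.

The labels may still have a large effect on the disturbance gain and on the complexity of the controller, and the smallest such cost is not determined here. Hidden switching in the state equation, which includes time-varying actuator delays, is not covered and is a natural subject for further work.

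\begin{thebibliography}{22}

\bibitem{IODT}
F.~Mazenc, T.~N. Dinh, and S.-I. Niculescu, ``Interval observers for discrete-time systems,'' \emph{International Journal of Robust and Nonlinear Control}, vol.~24, pp. 2867--2890, 2014.

\bibitem{DinhTran}
T.~N. Dinh and G.~Q.~B. Tran, ``Systematic interval observer design for linear systems,'' \emph{Automatica}, vol.~180, 112477, 2025.

\bibitem{Tahir}
A.~M. Tahir and B.~A\c{c}{\i}kme\c{s}e, ``Synthesis of interval observers for nonlinear discrete-time systems,'' arXiv:2011.04093, 2020.

\bibitem{Efimov}
D.~Efimov, T.~Ra{\"i}ssi, and A.~Zolghadri, ``Control of nonlinear and LPV systems: Interval observer-based framework,'' \emph{IEEE Transactions on Automatic Control}, vol.~58, no.~3, 2013.

\bibitem{Khaj}
M.~Khajenejad, ``Optimal feedback stabilizing control of bounded Jacobian discrete-time systems via interval observers,'' arXiv:2410.09222, 2024.

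\bibitem{MNB}
F.~Mazenc, S.-I. Niculescu, and O.~Bernard, ``Exponentially stable interval observers for linear systems with delay,'' \emph{SIAM Journal on Control and Optimization}, vol.~50, no.~1, 2012.

\bibitem{Briat}
C.~Briat and M.~Khammash, ``Interval peak-to-peak observers for continuous- and discrete-time systems with persistent inputs and delays,'' \emph{Automatica}, vol.~74, 2016.

\bibitem{KK}
I.~Karafyllis and M.~Krstic, ``Predictor-based output feedback for nonlinear delay systems,'' arXiv:1108.4499, 2011.

\bibitem{MM}
R.~H. Middleton and D.~E. Miller, ``On the achievable delay margin using LTI control for unstable plants,'' \emph{IEEE Transactions on Automatic Control}, vol.~52, no.~7, pp. 1194--1207, 2007.

\bibitem{Gaudette}
D.~L. Gaudette, ``Stability for systems with unknown time delays,'' Ph.D. dissertation, University of Waterloo, 2013.

\bibitem{MD}
D.~E. Miller and D.~E. Davison, ``Stabilization in the presence of an uncertain arbitrarily large delay,'' \emph{IEEE Transactions on Automatic Control}, vol.~50, no.~8, 2005.

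\bibitem{Wakaiki}
M.~Wakaiki, K.~Okano, and J.~P. Hespanha, ``Stabilization of systems with asynchronous sensors and controllers,'' \emph{Automatica}, vol.~81, 2017.

\bibitem{Okano}
K.~Okano, M.~Wakaiki, G.~Yang, and J.~P. Hespanha, ``Stabilization of networked control systems under clock offsets and quantization,'' \emph{IEEE Transactions on Automatic Control}, vol.~63, no.~6, 2018.

\bibitem{FuBarmish}
M.~Fu and B.~R. Barmish, ``Adaptive stabilization of linear systems via switching control,'' \emph{IEEE Transactions on Automatic Control}, vol.~31, no.~12, 1986.

\bibitem{Morse}
A.~S. Morse, ``Supervisory control of families of linear set-point controllers, Part 1: Exact matching,'' \emph{IEEE Transactions on Automatic Control}, vol.~41, no.~10, 1996.

\bibitem{Shakouri}
A.~Shakouri, M.~Heidema, and H.~J. van Waarde, ``Robust stabilization of discrete-time linear systems requires nonlinear dynamic feedback,'' arXiv:2608.19010, 2026.

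\bibitem{Babaali}
M.~Babaali and M.~Egerstedt, ``Observability of switched linear systems,'' in \emph{Hybrid Systems: Computation and Control}, 2004.

\bibitem{Kjellqvist}
O.~Kjellqvist, ``Minimax dual control with finite-dimensional information state,'' arXiv:2312.05156, 2024.

\bibitem{Littlestone}
N.~Littlestone, ``Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm,'' \emph{Machine Learning}, vol.~2, pp. 285--318, 1988.

\bibitem{SW}
E.~D. Sontag and Y.~Wang, ``Output-to-state stability and detectability of nonlinear systems,'' \emph{Systems \& Control Letters}, vol.~29, pp. 279--290, 1997.

\bibitem{LN}
D.~Liberzon and D.~Ne\v{s}i\'c, ``Input-to-state stabilization of linear systems with quantized state measurements,'' \emph{IEEE Transactions on Automatic Control}, vol.~52, no.~5, 2007.

\bibitem{ART}
D.~A. Allan, J.~B. Rawlings, and A.~R. Teel, ``Nonlinear detectability and incremental input/output-to-state stability,'' \emph{SIAM Journal on Control and Optimization}, vol.~59, no.~4, 2021.

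\end{thebibliography}

\end{document}
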